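\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{What the Prices Reveal: Tight Privacy--Efficiency Trade-offs for Deterministic Strategyproof Spectrum Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encryption can hide the bids of a spectrum auction while its outcome is computed. The payments must still be released, and they may depend on the winners' bids. We determine how much the outcome of a deterministic strategyproof auction must reveal about the winners, to an observer who knows the remaining bids, in the two unit-disk models of Huang et al. With one channel and $\ell$ bits of leakage per winner, the best approximation factor for social efficiency is $1+\Theta(2^{-\ell})$ as $\ell\to\infty$. With $m$ channels, call a winner exposed if another winning bid of his would change the outcome. If at most $h$ mutually conflicting winners may be exposed, the best factor is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda=m/(h+1)\to\infty$. Hence every such auction with a constant factor exposes $\Omega(m)$ winners on some input, whatever cryptography it uses. The same law holds with $h$ counted in bits, for mechanisms in which raising a winning bid never changes the winner set. The upper bounds are attained in polynomial time, for fixed $\ell$ in the single-channel case.
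\end{abstract}

\section{Introduction}

In a strategyproof spectrum auction, the bidders report what the channels are really worth to them. An auctioneer who learns these values can exploit them in later rounds. Huang et al.~\cite{pps} proposed the PPS framework to prevent this. An auctioneer and an agent work on encrypted bids and run a bid-monotone approximation algorithm with critical payments. The stated factors are $1+\epsilon$ for the Single-Unit Auction model (SUA) and $32$ for the Multi-Unit Auction model (MUA).

However, every such protocol ends by telling the auctioneer who wins and what each winner pays. For a single item sold at the second price, this says nothing about the winner except that he could afford it. Spatial reuse changes the picture. Place three bidders on a line so that only the middle one conflicts with the others, and let $\max\{b_1,b_3\}<b_2<b_1+b_3$. If its grid is large enough, PPS-SUA selects bidders $1$ and $3$ and charges
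\[
p_1=b_2-b_3,\qquad p_3=b_2-b_1 .
\]
The payments give away $b_1-b_3$. Anyone who knows the losing bid learns both winning bids exactly.

Better encryption cannot help here, but another allocation rule might. We therefore ask: \emph{how much must the outcome of a strategyproof, approximately efficient spectrum auction reveal about its winners?} We answer this for deterministic mechanisms and an observer who knows the other bids.

For SUA, a factor of $1+\epsilon$ requires $\log_2(1/\epsilon)-2$ bits about some winner. We give an approximation scheme that leaks $\log_2(1/\epsilon)+O(1)$ bits per winner, regardless of the number of bidders and the range of the bids.

For MUA with $m$ channels, even a constant factor is costly. Suppose that in any group of mutually conflicting bidders, the outcome may be sensitive to the bids of at most $h$ winners. We prove that the best factor is
\begin{equation}\label{eq:law}
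(1+o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}\qquad\text{as }\Lambda=\frac{m}{h+1}\to\infty ,
\end{equation}
and that a constant factor is possible exactly when $\Lambda$ stays bounded. The same holds when $h$ counts leaked bits, provided that raising a winning bid never changes the winner set.

The main difficulty is the lower bound in \eqref{eq:law}. The earlier bounds that we know for winner privacy concern clock auctions, which protect every winner and proceed in steps that an adversary can follow. An arbitrary mechanism has no such steps, and one exposed winner may rearrange the whole outcome. We show that the bid profiles with a given outcome and given losing bids still fill a large part of a box, whose lowest corner has high social efficiency. We then construct two product distributions such that every box of this kind is exponentially more likely under the second than under the first. So these boxes cannot cover a typical profile of the first distribution, although a good mechanism would need them to.

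Section~\ref{sec:model} defines the models and the privacy measures. Sections~\ref{sec:sua} and~\ref{sec:mua} give the mechanisms, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:end} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{\textbf{Spectrum Auction Model}}

We use the models of \cite{pps}. There are $m$ channels and $n$ bidders. Bidder $i$ has a public location in the plane, a public demand $N_i\in\{1,\dots,m\}$, and a private value for obtaining $N_i$ channels. He submits a bid $b_i>0$. Two bidders \emph{conflict}, or are \emph{neighbors}, if their distance is less than $1$. A set of bidders is \emph{feasible} if each member can be given his demand so that neighbors receive disjoint channels. This is MUA, and SUA is the case $m=1$.

For a vector $x$, write $x(S)=\sum_{i\in S}x_i$. Let $\OPT$ be the maximum of $b(S)$ over feasible $S$. Let $\lfloor z\rfloor_2$ be the largest number $2^j\le z$ with $j\in\mathbb Z$.

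\subsection{\textbf{Design Targets}}

A mechanism maps the bids to an \emph{outcome} $(W,p)$, consisting of a feasible winner set and the payments. Losers pay nothing, and a winner pays between $0$ and his bid. Unless we say otherwise, \emph{all mechanisms are deterministic and strategyproof}. Equivalently \cite{agt}, a winner still wins after raising his bid, and he pays his \emph{critical value}, the infimum of his winning bids. A mechanism has \emph{factor} $\alpha$ if $\OPT\le\alpha\, b(W)$ on every instance with $m$ channels.

A mechanism is \emph{stable} if raising a winner's bid never changes $W$. Stability implies bid-monotonicity. Any rule that maximizes the bid sum over a fixed family, with a fixed tie-breaking order, is stable. The shifting rule of PPS-SUA has this form.

\subsection{\textbf{Privacy of the Outcome}}

A \emph{site} is a set of pairwise conflicting bidders. We measure privacy per site, so that the measures do not grow with the area of the market.

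\begin{itemize}
\item A winner $i$ is \emph{exposed} at $b$ if he also wins at some $(b_i',b_{-i})$ with a different outcome. A mechanism has \emph{exposure at most $h$} if, at every $b$, every site contains at most $h$ exposed winners.
\item A mechanism \emph{leaks at most $\ell$ bits} if, for every site $S$ and all bids $b_{-S}$, the outcome takes at most $2^\ell$ values as $b_S$ ranges over the bids with which all of $S$ win.
\end{itemize}

If a winner is not exposed, the outcome and the other bids tell an observer only that his bid was a winning one. The second measure bounds what the observer learns about $S$ beyond the fact that its members won. Counting outputs in this way is standard in quantitative information flow \cite{smith}.

Both measures depend only on the outcome, so our lower bounds hold for every protocol that releases it. Conversely, a semi-honest agent and auctioneer who do not collude can run our mechanisms by generic secure two-party computation \cite{yao}, and then learn only the outcome. The channel assignments in our mechanisms depend only on $W$.

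\section{A Single-unit Scheme}\label{sec:sua}

We round each bid on a scale set by the neighboring bids, and then apply the shifting strategy. The neighbors of a winner are losers, so his scale involves no winning bid.

\subsection{\textbf{Allocation Mechanism}}

Let $\epsilon\le 1/64$ be a power of two, and let $k=1/\epsilon$. View each bidder as an open disk of diameter $1$. Let $\mathcal R$ be the family of conflict-free sets whose disks avoid all lines $x\equiv r$ and $y\equiv s \pmod k$, for some integers $r,s$. We use two standard facts about nonnegative weights \cite{hunt,pps}. First, every conflict-free set has a subset in $\mathcal R$ with at least a $(1-\epsilon)^2$ fraction of its weight. Second, a heaviest member of $\mathcal R$ inside a given set of bidders can be found in time $n^{O(k^2)}$. We break ties in favor of the set with the largest $\sum_i2^{-i}$.

Bidders without neighbors win for free and are set aside. Algorithm~\ref{alg:sua} handles the others.

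\begin{algorithm}
\caption{Allocation for SUA}\label{alg:sua}
\begin{algorithmic}[1]
\STATE Let $\sigma_i$ be the maximum of $\lfloor b_u\rfloor_2$ over the neighbors $u$ of $i$.
\STATE Set $w_i=\min\{\epsilon\sigma_i\lfloor b_i/(\epsilon\sigma_i)\rfloor,\ 16\sigma_i\}$.
\STATE Call $i$ \emph{dominant} if $b_i\ge16\sigma_i$. Let $D$ be the set of dominant bidders.
\STATE Call $i$ \emph{eligible} if $w_i>0$ and $i$ has no dominant neighbor.
\STATE Let $A$ be the $w$-heaviest member of $\mathcal R$ that consists of eligible bidders. Return $W=A\cup D$.
\end{algorithmic}
\end{algorithm}

A neighbor $u$ of a dominant bidder $i$ has $b_u<2\sigma_i\le b_i/8$. Hence no two dominant bidders conflict, all of them are eligible, and $W$ is feasible.

\begin{lemma}
Algorithm~\ref{alg:sua} is stable.
\end{lemma}
\begin{IEEEproof}
Let a winner $i$ raise his bid. He is eligible, so none of his neighbors is dominant. The scale $\sigma_u$ changes only for neighbors $u$ of $i$, and it can only be multiplied by a power of two greater than one. So these neighbors stay non-dominant and their weights do not increase. The weight $w_i$ does not decrease, and all other weights are unchanged. The set $D$ gains at most $i$. The eligible set gains nobody and loses only neighbors of $i$.

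If $i\in A$, then $A$ contains no neighbor of $i$. It remains a candidate and gains at least as much weight as any other candidate, so it is chosen again. If $i\notin A$, then $i$ is dominant. His weight stays $16\sigma_i$ and his neighbors stay ineligible, so $A$ is again unchanged. In both cases $W$ is unchanged.
\end{IEEEproof}

\begin{lemma}\label{lem:suaapp}
Algorithm~\ref{alg:sua} satisfies $b(W)\ge(1-27\epsilon)\OPT$.
\end{lemma}
\begin{IEEEproof}
Let $I$ be optimal. A bidder has at most five neighbors in $I$, and a dominant bidder outbids any five of his neighbors together. Thus $D\subseteq I$, and every member of $I$ with positive weight is eligible. It follows that $w(A)\ge(1-\epsilon)^2w(I)$, and
\begin{align*}
b(W)&\ge w(A)+b(D)-w(D)\\
&\ge(1-\epsilon)^2\bigl(b(D)+w(I\setminus D)\bigr)\\
&\ge(1-\epsilon)^2\bigl(\OPT-\epsilon\,\sigma(I)\bigr).
\end{align*}
Each $i\in I$ has a neighbor $u\notin I$ with $\sigma_i\le b_u$. By optimality, $b_u$ is at most the bid sum of the neighbors of $u$ in $I$, all of which lie within distance $2$ of $i$. By an area count, at most $25$ members of $I$ lie within distance $2$ of any point. Hence $\sigma(I)\le25\,\OPT$, and the claim follows.
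\end{IEEEproof}

\subsection{\textbf{Payment Calculation and Privacy Analysis}}

\begin{theorem}\label{thm:suaup}
With critical payments, Algorithm~\ref{alg:sua} is strategyproof, has factor $1/(1-27\epsilon)$, and leaks at most $\log_2(1/\epsilon)+4$ bits. It runs in polynomial time for fixed $\epsilon$.
\end{theorem}
\begin{IEEEproof}
The two lemmas give strategyproofness and the factor. A site contains at most one winner, so consider one bidder $i$ and fix the bids of his neighbors. This fixes $\sigma_i$. If $i$ wins, then $w_i$ takes one of $16/\epsilon$ positive values.

We claim that two bids $b_i,b_i'$ with the same $w_i>0$ give the same winner set, whatever the non-neighbors of $i$ bid. If $w_i=16\sigma_i$, then under both bids $i$ is dominant, and his neighbors are ineligible and non-dominant. The weights and status of the remaining bidders do not depend on his bid. If $w_i<16\sigma_i$, then both bids lie in one interval $[j\epsilon\sigma_i,(j+1)\epsilon\sigma_i)$ with $j\ge1$. Since $\epsilon\sigma_i$ is a power of two, $\lfloor b_i\rfloor_2=\lfloor b_i'\rfloor_2$. So all scales and weights agree, and the claim holds.

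Every other winner is a non-neighbor of $i$. By the claim, his critical value is the same under $b_i$ and $b_i'$. The critical value of $i$ does not depend on his own bid. Thus $w_i$ determines the outcome, which takes at most $16/\epsilon$ values. The claim also shows that $p_i$ can be found by trying the bids $j\epsilon\sigma_i$ for $1\le j\le16/\epsilon$.
\end{IEEEproof}

\section{A Multi-unit Scheme}\label{sec:mua}

We first select bidders with small demands and bidders with large demands separately. The remaining conflicts are then settled by local contests, each of which exposes at most $h$ winners.

\subsection{\textbf{Initialization}}

Fix an integer $0\le h<m$, and put
\[
\Lambda=\frac m{h+1},\qquad T=\ln(9\Lambda),
\]
\[
\beta=2+\lceil T/\ln^2T\rceil,\qquad a=\lceil T/\ln\beta\rceil .
\]
Then $\beta^a\ge9\Lambda$. As $\Lambda\to\infty$, we have $a=(1+o(1))\ln\Lambda/\ln\ln\Lambda$ and $\beta=o(a)$.

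Divide the plane into half-open square \emph{cells} of side $\frac12$, indexed by $\mathbb Z^2$. The \emph{cell distance} is the $\ell_\infty$ distance between indices. The bidders in a cell form a site, and neighbors have cell distance at most $2$. Give each of the nine index classes modulo $3$ its own \emph{band} of $B=\lfloor m/9\rfloor$ channels. Different cells with the same band do not conflict. Also give each cell a \emph{color} in $\{1,\dots,49\}$ according to its index modulo $7$.

A bidder is \emph{small} if $N_i\le m/36$, and \emph{large} otherwise. All ties are broken by bidder index.

\subsection{\textbf{Allocation Mechanism}}

\begin{algorithm}
\caption{Allocation for MUA}\label{alg:mua}
\begin{algorithmic}[1]
\STATE In each cell $c$, sort the small bidders by non-increasing $b_i/N_i$. Keep the longest prefix with total demand at most $B$. Let $X$ be the set of all kept bidders.
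\STATE Let $\rho_c$ be the per-unit bid of the first rejected bidder of $c$, or $0$ if there is none. Put $q_i=\rho_cN_i$ for each $i\in X$ in $c$.
\STATE Rank the large bidders by $\lfloor b_i\rfloor_2$, then by color. A \emph{leader} is a large bidder who outranks all other large bidders within cell distance $6$. Let $Y$ be the set of leaders.
\STATE The \emph{zone} of a leader is the set of members of $X$ within cell distance $2$ of him. Members of $X$ in no zone win.
\STATE Run Algorithm~\ref{alg:duel} for each leader and his zone.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Contest between a leader $v$ and his zone $Z$}\label{alg:duel}
\begin{algorithmic}[1]
\STATE Sort the bids of $Z$ as $x_1\ge\dots\ge x_{|Z|}$, and put $x_{|Z|+1}=0$. Let $g=\min\{h,|Z|\}$, $\tau=b_v/\beta$, and
\[
\theta_k=\tau+\frac1a\sum\nolimits_{j>k}x_j\qquad(0\le k\le|Z|).
\]
\STATE \textbf{Rule A.} If $q(Z)\ge\tau$, then all of $Z$ win.
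\STATE \textbf{Rule B.} Otherwise, if $kx_k\ge\theta_k$ for some $k$ with $g<k\le|Z|$, take the largest such $k$. The first $k$ bidders win.
\STATE \textbf{Rule C.} Otherwise, if $g\ge1$ and $\sum_{j\le g}\lfloor gx_j/\theta_g\rfloor\ge g$, the first $g$ bidders win.
\STATE \textbf{Rule D.} Otherwise, $v$ wins.
\end{algorithmic}
\end{algorithm}

The mechanism is given in Algorithms~\ref{alg:mua} and~\ref{alg:duel}. Distinct leaders have cell distance at least $7$. So the zones are disjoint, and each site meets at most one zone. A zone has at most $25B\le3m$ members. A winning leader conflicts with no other winner, and the small winners fit into their bands. Hence the allocation is feasible.

The \emph{state} of a run consists of $X$, the numbers $\rho_c$, the set $Y$, and the deciding rule and winner set of each contest.

\begin{lemma}\label{lem:state}
Raising a winner's bid does not change the state. In particular, Algorithm~\ref{alg:mua} is stable.
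\end{lemma}
\begin{IEEEproof}
A small winner who raises his bid moves forward within the kept prefix. So $X$, the $\rho_c$ and $Y$ are unchanged, as is the test of Rule A. Suppose that he won by Rule B or C as one of the first $k$ bidders, where $k=g$ for Rule C. The set of the first $k$ bidders, the number $\theta_k$, and the tests of Rule B for all indices above $k$ are unchanged. The test that succeeded still succeeds.

If a winning leader raises his bid, he remains a leader, and the large bidders within cell distance $6$ remain non-leaders. So $Y$ is unchanged. In his contest $\tau$ and all $\theta_k$ increase, so Rules A--C still fail.
\end{IEEEproof}

\begin{lemma}\label{lem:opt}
There is an absolute constant $C_0$ such that
\[
\OPT\le C_0\,b(Y)+b(X)+18\,q(X).
\]
\end{lemma}
\begin{IEEEproof}
Let $I$ be optimal. Its members in $X$ contribute at most $b(X)$.

Suppose that a small bidder is rejected in cell $c$. Then $m\ge36$, so $B\ge m/12$, and the kept demand in $c$ exceeds $B-m/36\ge m/18$. The rejected small members of $I$ in $c$ demand at most $m$ channels and bid at most $\rho_c$ per channel. They contribute at most $m\rho_c\le18\,q(X\cap c)$.

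For a cell $c$ with large bidders, let $r_c$ be their largest rounded bid $\lfloor b_i\rfloor_2$. At most $35$ of them belong to $I$, and these contribute at most $70r_c$. Start at the top-ranked large bidder of $c$. While the current bidder is not a leader, move to the top-ranked large bidder within cell distance $6$. Each visited bidder is the top one in his own cell. So each move reaches a different cell, hence a different color, and strictly increases the pair (rounded bid, color).

If the walk ends at a leader $v$ with $\lfloor b_v\rfloor_2=2^jr_c$, it makes fewer than $49(j+1)$ moves. Given $v$ and $j$, there are thus $O((j+1)^2)$ possible cells $c$. Therefore
\[
\sum_c r_c\le\sum_{v\in Y}b_v\sum_{j\ge0}O\bigl((j+1)^2\bigr)2^{-j}=O(b(Y)).
\]
\end{IEEEproof}

\begin{lemma}\label{lem:muaapp}
Algorithm~\ref{alg:mua} has factor at most $a+C_0\beta+20$.
\end{lemma}
\begin{IEEEproof}
We split the bound of Lemma~\ref{lem:opt}. Since $q_i\le b_i$, a member $i$ of $X$ in no zone contributes at most $19b_i$, and he wins. A contest contributes
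\[
K=C_0\beta\tau+b(Z)+18\,q(Z).
\]
Let $V$ be the bid sum of its winners.

Under Rule A, $V=b(Z)\ge q(Z)\ge\tau$, so $K\le(C_0\beta+19)V$.

Under the other rules, $q(Z)<\tau$. It suffices to prove $\tau\le V$ and $b(Z)\le(a+2)V$. If Rule B or C selects $k$ winners, its test gives $V\ge\theta_k\ge\tau$, and $b(Z)\le V+a\theta_k\le(a+1)V$.

Under Rule D, $V=\beta\tau\ge\tau$. For $g<k\le|Z|$, the failure of Rule B gives
\[
\theta_{k-1}=\theta_k+x_k/a\le\theta_k\Bigl(1+\frac1{ak}\Bigr).
\]
Also $\theta_{|Z|}=\tau$, and
\[
\sum_{g<k\le|Z|}\frac1k\le1+\ln\frac{3m}{h+1}\le\ln(9\Lambda).
\]
Hence $\theta_g\le\tau(9\Lambda)^{1/a}\le V$. The failure of Rule C gives $\sum_{j\le g}x_j\le2\theta_g$, and by definition $\sum_{j>g}x_j\le a\theta_g$. Thus $b(Z)\le(a+2)V$.
\end{IEEEproof}

\subsection{\textbf{Payment Calculation}}

For the winners $i$ of a contest decided by Rule C, define
\[
u_i=\lfloor gb_i/\theta_g\rfloor,\quad d=\sum\nolimits_i u_i-g\ge0,\quad z_i=\max\{u_i-d,0\}.
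\]

\begin{lemma}\label{lem:pay}
The critical value of a small winner $i$ is
\begin{itemize}
\item $q_i$, if he is in no zone or wins by Rule A;
\item $\max\{q_i,\theta_k/k\}$, if he is one of $k$ winners by Rule B;
\item $\max\{q_i,\,x_{g+1},\,z_i\theta_g/g\}$, if he wins by Rule C.
\end{itemize}
The critical value of a winning leader is determined by the state and the losing bids.
\end{lemma}
\begin{IEEEproof}
Suppose that $i$ also wins with $b_i'$. Lemma~\ref{lem:state}, applied at the smaller of $b_i$ and $b_i'$, shows that the state is the same. Thus $b_i'\ge q_i$. Under Rule B we also get $b_i'\ge\theta_k/k$. Under Rule C we get $b_i'\ge x_{g+1}$ and $\lfloor gb_i'/\theta_g\rfloor\ge u_i-d$. So $b_i'$ is at least the stated value.

Conversely, let $b_i'$ exceed that value. As $b_i'>q_i$, the set $X$ and the $\rho_c$ are unchanged, which settles the first case. Under Rule B we have $x_{k+1}<\theta_k/k$, because either $k=|Z|$ or $(k+1)x_{k+1}<\theta_{k+1}\le\theta_k$. So under Rules B and C, bidder $i$ stays ahead of all losers of his zone. The earlier tests are unchanged and the deciding test still succeeds, so he wins.

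Whether a leader still wins after changing his bid depends on three other things: the bids of the large bidders within cell distance $6$, the bids in his zone, and $q(Z)$. If he is a winner, all of these bidders are losers.
\end{IEEEproof}

\subsection{\textbf{Privacy Analysis}}

\begin{theorem}\label{thm:muaup}
With critical payments, Algorithm~\ref{alg:mua} is a stable strategyproof mechanism that runs in polynomial time. It has exposure at most $h$ and leaks at most $2h$ bits. Its factor is at most $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda=m/(h+1)\to\infty$, and is bounded when $\Lambda$ is bounded.
\end{theorem}
\begin{IEEEproof}
Stability and the factor follow from Lemmas~\ref{lem:state} and~\ref{lem:muaapp}. The allocation and the small winners' payments are explicit. A leader's result can change only at his threshold for being a leader, at equality in Rule A or B, or when some $gx_j/\theta_g$ equals one of $1,\dots,g$. So his payment is found among polynomially many breakpoints.

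Let $b$ and $b'$ differ only on a set $S$ that wins at both profiles. By Lemma~\ref{lem:state}, both have the same state as their coordinatewise maximum. They also have the same losing bids. By Lemma~\ref{lem:pay}, their outcomes can differ only through the vectors $(z_i)$ of contests in which a member of $S$ wins by Rule C.

Taking $|S|=1$ shows that only winners by Rule C can be exposed. A site meets at most one zone, so it contains at most $h$ of them.

If $S$ is a site, only one vector $(z_i)$ can vary. It has $g$ nonnegative integer entries. If any entry is positive, their sum is at most $\sum_iu_i-d=g$. There are at most $\binom{2g}{g}\le4^h$ such vectors.
\end{IEEEproof}

\section{Performance Limits}\label{sec:lower}

The bounds in this section make no assumption on running time.

\subsection{\textbf{The Single-unit Model}}

\begin{theorem}\label{thm:sualow}
A mechanism for SUA that leaks at most $\ell$ bits has factor at least $1+2^{-\ell-2}$.
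\end{theorem}
\begin{IEEEproof}
Let the factor be $\alpha=1+\epsilon$. We may assume $\epsilon<1/4$. Place bidders $1,2,3$ on a line at $0$, $0.6$ and $1.2$. Let $b_1=b_2=4$ and $b_3\in[1,3]$. The winner set must be $\{1,3\}$, since it is worth at least $5$ and every other feasible set is worth at most $4$.

With a bid $b_1'$, bidder $1$ must win if $b_1'+b_3>4\alpha$, and must lose if $\alpha(b_1'+b_3)<4$. Hence $4/\alpha\le p_1+b_3\le4\alpha$. Each outcome thus confines $b_3$ to an interval of length $4(\alpha-1/\alpha)\le8\epsilon$. At most $2^\ell$ such intervals cover $[1,3]$, so $2^\ell\cdot8\epsilon\ge2$.
\end{IEEEproof}

\subsection{\textbf{The Multi-unit Instance}}

Fix an integer $0\le t<m$ and a mechanism with factor $\alpha$ such that
\begin{itemize}
\item[(a)] it has exposure at most $t$, or
\item[(b)] it is stable and leaks at most $t$ bits.
\end{itemize}
Fix $\delta\in(0,\frac14]$. For the rest of this section, put
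\[
\Lambda=\frac m{t+1},\qquad H=\Bigl\lfloor\frac{\Lambda}{\ln^2\Lambda}\Bigr\rfloor,
\]
\[
M=\frac{5\alpha m}{\delta},\qquad a=\frac{1+\delta}{1-2\delta}\,\alpha .
\]
We assume that $\Lambda$ is large in terms of $\delta$ alone. In particular, $H\ge2$ and $tH\le m$. Write $[j]=\{1,\dots,j\}$.

The instance has $m+1$ bidders, who form one site. Bidder $0$ demands all $m$ channels and bids $M$. Each bidder $i\in[m]$ demands one channel and bids $x_i+\xi_i$, where $x\in[H]^m$.

The offsets $\xi_i\in(0,1)$ only serve to avoid ties. We choose them so that, at every $x$, the critical value of each $i\in[m]$ lies outside $\mathbb Z+\xi_i$. To see that this is possible, draw them independently and uniformly from a large finite subset of $(0,1)$. Given $i$, $x_{-i}$ and $\xi_{-i}$, at most one value of $\xi_i$ is bad. A union bound over the finitely many pairs $(i,x_{-i})$ gives a good choice.

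Let $E\subseteq[H]^m$ be the set of profiles at which bidder $0$ loses. Write $\overline W=[m]\setminus W$. If $x\in E$ has winner set $W$, then
\begin{equation}\label{eq:apx}
\alpha\,(x(W)+m)\ge\max\{M,\,x(\overline W)\},
\end{equation}
because $\{0\}$ and $\overline W$ are feasible.

For $W\subseteq[m]$ and $y\in[H]^m$, define the \emph{box}
\[
C(W,y)=\{x\in[H]^m: x_W\ge y_W,\ x_{\overline W}=y_{\overline W}\}.
\]
Call it \emph{rich} if $\alpha\,(y(W)+2m)\ge\max\{M,\,y(\overline W)\}$.

\subsection{\textbf{Covering by Rich Boxes}}

The next lemma is a weighted form of Simon's lemma on Boolean functions of low sensitivity \cite{simon}. For a subset $A$ of a finite product set, call coordinate $i$ \emph{free} at $x\in A$ if every point that differs from $x$ only in coordinate $i$ lies in $A$.

\begin{lemma}\label{lem:simon}
Let $\pi$ be a product probability measure on a finite product set, in which every value of every coordinate has probability at least $\eta$. Suppose that $A$ is nonempty and that each of its points has at most $t$ non-free coordinates. Then $\pi(A)\ge\eta^t$.
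\end{lemma}
\begin{IEEEproof}
We use induction on the number of coordinates. With no coordinates, $\pi(A)=1$. Otherwise, slice $A$ by the value of the last coordinate. If all slices are nonempty, each has conditional measure at least $\eta^t$. If some slice is empty, the last coordinate is non-free at every point of $A$. A nonempty slice then has conditional measure at least $\eta^{t-1}$, and its value has probability at least $\eta$.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $\nu$ be a product probability measure on $[H]^m$ in which every value of every coordinate has probability at least $\eta$, where $0<\eta\le\frac12$. Then $E$ is covered by a list of rich boxes $C$ with $\sum_C\nu(C)\le\eta^{-t}$.
\end{lemma}
\begin{IEEEproof}
\emph{Case (a).} Partition $E$ into classes according to the outcome $(W,p)$ and the vector $x_{\overline W}$. Fix a class $A$. For $i\in W$, let $y_i$ be the least positive integer with $y_i+\xi_i>p_i$. Put $y_{\overline W}=x_{\overline W}$ and $C=C(W,y)$. Since there are no ties, $A\subseteq C$.

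View $C$ as a product set with coordinates in $W$. At $x\in A$, every value from $y_i$ to $H$ gives a winning bid for $i\in W$. So coordinate $i$ is free unless $i$ is exposed. Lemma~\ref{lem:simon}, applied to $\nu$ conditioned on $C$, gives $\nu(A)\ge\eta^t\nu(C)$. The classes are disjoint, so their boxes satisfy $\sum_C\nu(C)\le\eta^{-t}$.

To see that $C$ is rich, choose $x\in A$ with the fewest coordinates $x_i>y_i$. None of these coordinates is free, since otherwise it could be lowered to $y_i$. Hence $x(W)\le y(W)+tH\le y(W)+m$. Now apply \eqref{eq:apx} to $x$.

\emph{Case (b).} Partition $E$ according to $W$ and $x_{\overline W}$ only. By stability, each class $A$ is closed under raising coordinates in $W$. So $A$ is the union of the boxes $C(W,y)$ over its minimal points $y$. These boxes are rich, by \eqref{eq:apx} applied to $y$.

Let $y$ be minimal and let $i\in W$. If $i$ still won with a smaller value, stability would keep the winner set equal to $W$, contradicting minimality. Thus $y_i$ is the least positive integer with $y_i+\xi_i>p_i$, where $p$ is the payment vector at $y$. Distinct minimal points therefore have distinct outcomes. As $W$ is a site, $A$ has at most $2^t$ minimal points. Their boxes have total measure at most $2^t\nu(A)\le\eta^{-t}\nu(A)$. Summing over the classes completes the proof.
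\end{IEEEproof}

\subsection{\textbf{Two Bid Distributions}}

Let $\gamma=1+1/a\le2$. Define a distribution $\mu$ on $[H]$ by its tails $F_j=\mu(\{j,\dots,H\})$:
\[
F_1=1,\qquad F_{j+1}=\frac{\gamma j}{\gamma j+1}\,F_j\quad(j<H).
\]
Its atoms are $\mu_j=F_j/(\gamma j+1)$ for $j<H$, and $\mu_H=F_H$. Since $F_j\ge1/j$, each atom is at least $1/(3H^2)$. Let $R_j=jF_j$, the expected revenue from the price $j$. Direct substitution gives
\begin{equation}\label{eq:rev}
R_{j+1}-R_j=\frac ja\,\mu_j,\qquad
\frac{R_{j+1}}{R_j}=1+\frac1{(a+1)j+a}.
\end{equation}
Let $\bar\mu\ge1$ be the mean of $\mu$. Summing the first identity, and applying $\ln(1+1/s)\ge1/(s+1)$ to the second, we obtain
\begin{equation}\label{eq:mean}
\bar\mu\ge a(R_H-1),\qquad \ln R_H\ge\frac{\ln(H/2)}{a+1}.
\end{equation}

Put $\lambda=\delta/H$. Define a second distribution $\nu$ on $[H]$ by
\begin{equation}\label{eq:tail}
\nu(\{j,\dots,H\})=F_j\,\bigl(1+\lambda(j-1)\bigr).
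\end{equation}
Its total mass is $1$, and $\nu_H\ge\mu_H$. Taking differences and using \eqref{eq:rev}, we get
\begin{equation}\label{eq:atom}
\nu_j=\mu_j\bigl(1-\lambda(1+j/a)\bigr)\qquad(j<H).
\end{equation}
Here $\lambda(1+j/a)\le\delta$. So $\nu$ is a probability distribution with all atoms at least $1/(6H^2)$. We also write $\mu$ and $\nu$ for their $m$-fold products.

\begin{lemma}\label{lem:ratio}
Every rich box $C$ satisfies $\nu(C)\ge e^{\lambda m}\mu(C)$.
\end{lemma}
\begin{IEEEproof}
Let $C=C(W,y)$. By \eqref{eq:tail}, each $i\in W$ contributes a factor $1+\lambda(y_i-1)$ to $\nu(C)/\mu(C)$. By \eqref{eq:atom} and $\nu_H\ge\mu_H$, each $i\in\overline W$ contributes at least $1-\lambda(1+y_i/a)$. For $0\le s\le\delta$ we have $\ln(1+s)\ge(1-\delta)s$ and $\ln(1-s)\ge-(1+\delta)s$. Therefore
\[
\frac1\lambda\ln\frac{\nu(C)}{\mu(C)}\ge(1-\delta)\,y(W)-\frac{1+\delta}a\,y(\overline W)-2m .
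\]
Let $V=y(W)+2m$. Richness gives $y(\overline W)\le\alpha V$ and $V\ge M/\alpha=5m/\delta$. By the choice of $a$, the right side is at least
\[
(1-\delta)V-(1-2\delta)V-4m=\delta V-4m\ge m .
\]
\end{IEEEproof}

\begin{theorem}\label{thm:mualow}
A mechanism for MUA that satisfies (a) or (b) has factor at least $(1-o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda=m/(t+1)\to\infty$. This holds even if all bidders form one site.
\end{theorem}
\begin{IEEEproof}
For large $\Lambda$,
\[
\lambda m\ge\delta(t+1)\ln^2\Lambda\ge(t+1)\ln(6H^2).
\]
Lemmas~\ref{lem:cover} and~\ref{lem:ratio}, with $\eta=1/(6H^2)$, give
\[
\mu(E)\le e^{-\lambda m}(6H^2)^t\le\tfrac16 .
\]
Under $\mu$, the sum $x([m])$ has mean $m\bar\mu$ and variance at most $mH\bar\mu$. By Chebyshev's inequality, it is below $m\bar\mu/2$ with probability at most $4H/m\le4/\ln^2\Lambda<\frac12$.

So some $x\notin E$ has $x([m])\ge m\bar\mu/2$. At this profile bidder $0$ is the only winner, and hence $\alpha M\ge m\bar\mu/2$. That is, $\bar\mu\le10\alpha^2/\delta$. Since $a\ge\alpha\ge1$, the first part of \eqref{eq:mean} gives $R_H\le11\alpha/\delta$. The second part then gives
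\[
(a+1)\ln(11\alpha/\delta)\ge\ln(H/2)=(1-o(1))\ln\Lambda .
\]
We may assume $\alpha\le\ln\Lambda/\ln\ln\Lambda$. Then $\ln(11\alpha/\delta)\le\ln\ln\Lambda$ for large $\Lambda$, and so
\[
\alpha\ge(1-o(1))\,\frac{1-2\delta}{1+\delta}\cdot\frac{\ln\Lambda}{\ln\ln\Lambda}.
\]
As $\delta$ can be arbitrarily small, the theorem follows.
\end{IEEEproof}

\subsection{\textbf{The Optimal Trade-offs}}

\begin{theorem}
Among deterministic strategyproof mechanisms, the following hold.
\begin{enumerate}
\item In SUA, the best factor with at most $\ell$ bits of leakage is $1+\Theta(2^{-\ell})$ as $\ell\to\infty$.
\item In MUA, let $0\le t<m$ be an integer and let $\Lambda=m/(t+1)$. The best factor with exposure at most $t$ is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda\to\infty$. It is bounded if and only if $\Lambda$ is bounded.
\item Statement 2 also holds for the best factor of a stable mechanism that leaks at most $t$ bits.
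\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first statement, combine Theorem~\ref{thm:sualow} with Theorem~\ref{thm:suaup} for $\epsilon=2^{4-\lfloor\ell\rfloor}$. For the other two, combine Theorem~\ref{thm:mualow} with Theorem~\ref{thm:muaup} for $h=t$ and $h=\lfloor t/2\rfloor$, respectively. In both cases $\Lambda\le m/(h+1)\le2\Lambda$.
\end{IEEEproof}

\section{Literature Reviews}\label{sec:review}

Cryptographic spectrum auctions such as SPRING \cite{spring}, PPS \cite{pps} and PS-TRUST \cite{pstrust} protect the bids while a chosen outcome is computed. Our models, the use of shifting, and the greedy selection inside cells of side $\frac12$ follow \cite{pps}. Feigenbaum et al.~\cite{fjs} and Haupt and Hitzig~\cite{hh} measure what a protocol reveals beyond what its outcome requires. The latter do so bidder by bidder, as our exposure measure does. We study what the outcome itself reveals, and optimize over the mechanism. Babaioff et al.~\cite{bbs} show that payments can need much more communication than the allocation, which is a related cost of strategyproofness.

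The closest work concerns deferred-acceptance clock auctions. Milgrom and Segal~\cite{ms} show that these auctions preserve the privacy of winners. In our terms, they have exposure $0$. D\"utting et al.~\cite{dgr} study them for knapsack auctions, which are MUA at one site. They obtain the factor $O(\log m)$ and rule out a constant. Kim~\cite{kim} gives constant factors for unit demands on unit-disk graphs. For general downward-closed constraints, the best deterministic clock auction has factor $\Theta(\log n)$ \cite{cgs,tight}. The lower bounds in this line restrict the format of the auction and allow no exposed winner. Theorem~\ref{thm:mualow} covers all deterministic strategyproof mechanisms, and still rules out a constant factor when $o(m)$ winners may be exposed.

Stability and exposure $0$ are winner-side forms of nonbossiness \cite{ss}. Paes Leme et al.~\cite{psz} characterize mechanisms that are nonbossy for both winners and losers. We know of no earlier trade-off between social efficiency and a positive budget of exposure or leakage in the sense studied here.

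Several of our tools come from other settings. Rule B is equal cost sharing \cite{moulin}, with a cost that grows with the rejected bids. Weighing revenue against rejected value is familiar from clock auctions \cite{gst}. Setting unit bidders against a bidder who wants everything is the standard hard case for knapsack auctions \cite{dgr}. The distribution $\mu$ modifies the equal-revenue distribution, which Dobzinski et al.~\cite{dmrs} use for cost-sharing lower bounds.

\section{Conclusion}\label{sec:end}

We determined how social efficiency trades off against what the outcome reveals about the winners, for deterministic strategyproof auctions in both models of PPS. With one channel, $\log_2(1/\epsilon)\pm O(1)$ bits per winner are necessary and sufficient for the factor $1+\epsilon$. With $m$ channels, a constant factor requires $\Omega(m)$ exposed winners on some input, and \eqref{eq:law} gives the price of any smaller budget.

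Determinism is essential to the multi-unit lower bound. If a fair coin chooses between serving $X$ and serving $Y$, with critical payments, then neither branch exposes anyone, and Lemma~\ref{lem:opt} gives a constant factor in expectation. Our results are also asymptotic: the constant $C_0$ is large, and we have not optimized it. It remains open whether the multi-unit lower bound on bits, like the bound on exposure, holds without stability.

\end{document}
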